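\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\CEA}{\mathrm{CEA}}
\newcommand{\CEI}{\mathrm{CEI}}
\newcommand{\gain}{\mathrm{gain}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\begin{document}

\begin{frontmatter}

\title{Least Manipulable Claims Rules under Retail Competition with Independent Orders or Log-Concave Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A supplier who is uncertain of the equilibrium among competing retailers cannot, in general, remove their incentive to inflate orders.
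We measure this incentive by the quantity that a retailer can unilaterally take from her rivals, and we minimize its expected sum over all rules for claims problems.
If the equilibrium orders are independent, atomless and supported on intervals, an explicit fixed-path rule is optimal.
In that setting, the weighted constrained equal awards rule is optimal at every capacity exactly when the orders, divided by the weights, are identically distributed.
Under Cournot competition with smooth concave demand and i.i.d.\ log-concave costs, uniform allocation minimizes the expected margin-weighted sum over the states in which capacity suffices for the equilibrium.
\end{abstract}

\end{frontmatter}

\section{Introduction}
When the claims on a resource exceed what is available, some rule must decide who gets what.
Such rules have been studied since \citet{ONeill1982}, mostly by axiomatic means; see \citet{Thomson2019}.
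In a supply chain the claims are the orders that retailers place with a supplier, and a good rule should give them no reason to order more than they want.

The rule at the center of this article is constrained equal awards, known in the supply chain literature as uniform allocation.
It induces truthful orders from retailers who do not compete \citep{Sprumont1991,CachonLariviere1999}.
\citet{Liu2012} showed that this fails under Cournot competition, where a retailer may profit from goods taken away from her rivals.
\citet{ChoTang2014} found exactly when it fails and offered a remedy, a rule tuned to the equilibrium of the competition.
From their work \citet{Yamamoto2024} extracted an axiom, strategy-freedom$^w$, which protects equilibria with market shares $w$ whatever form the competition takes.
He also showed that the shares protected by any one rule form a null set.
He left open how strong the incentive to inflate becomes, under continuously strategy-free rules, when the shares have been misjudged.

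A supplier never knows the shares exactly, so his question is which rule to use given what he does know.
We answer it in two settings.
Our criterion is \emph{displacement}, the largest quantity that a retailer can take from her rivals by changing her order.
When capacity suffices for the equilibrium, it is her worst-case gain over all competitions with a given bound on the externality, and its vanishing is what strategy-freedom demands.
We minimize expected displacement over \emph{all} rules, assuming no anonymity, monotonicity or continuity.

In the first setting, the equilibrium orders are independent, with atomless distributions $F_i$ supported on intervals, and the displacement of retailer $i$ has weight $\beta_i$.
It is then optimal to cap the orders at levels that equalize the weighted odds $\beta_iF_i/(1-F_i)$ (Theorem~\ref{thm:indep}).
The optimum is essentially unique when capacity exceeds the least possible total order.
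For equal $\beta_i$ and i.i.d.\ proportional errors around $w$, it is the weighted constrained equal awards rule (Corollary~\ref{cor:char}).
For such errors, around an equilibrium that exhausts capacity, this settles how small the incentive in Yamamoto's question can be made: the least expected displacement is an explicit positive multiple of the size of the errors (Corollary~\ref{cor:degree}).

In the second setting, the retailers are in Cournot competition with smooth concave demand, and their costs are i.i.d.\ with a log-concave density.
Their orders are now dependent.
Like Yamamoto, we consider the states in which capacity suffices for the equilibrium.
On these states uniform allocation minimizes the expected sum of displacements, each weighted by the retailer's margin (Corollary~\ref{cor:cournot}, deduced from the more general Theorem~\ref{thm:dep}).
It also minimizes the expected actual gain, up to an error of the order of the variance of the costs.
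Thus the very rule whose failure Liu discovered cannot be improved upon, by our criterion, once the supplier is uncertain in this way.

Ranking mechanisms by the gain from manipulation is an established idea \citep{Schummer2004,AnderssonEtAl2014}.
The closest result that we know is due to \citet{Ertemel2026}.
For claims with two possible values, he shows that constrained equal awards minimizes the gain from exaggeration, and hence the auditing needed, among rules that treat equals equally.
His argument works profile by profile, and its counting inequality reappears as (\ref{eq:count}) below.
With a continuum of claims, equal treatment says nothing about a typical profile, and different profiles have to be weighed against each other.
\citet{ZumerEtAl2026} optimize the marginal gains of rules when claims are costly, and they arrive at a member of the Talmud family.
Neither work involves competition among claimants.
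The optimal rules found here belong to the fixed-path class of \citet{Moulin1999}.
Equalizing quantiles was axiomatized by \citet{LongEtAl2021} for a different problem, in which the resource is divided before needs are known.

The rest of the article proceeds as follows.
\S~\ref{sec:prelim} fixes notation.
\S~\ref{sec:measure} defines displacement and relates it to the retailers' gains.
\S~\ref{sec:main} contains the two optimality theorems and their corollaries, and \S~\ref{sec:concl} states what remains open.
The Appendix gives three sharp comparisons between uniform allocation and arbitrary rules under other assumptions and criteria.

\section{Preliminaries}\label{sec:prelim}
Let $N=\{1,\dots,n\}$, with $n\ge2$, be the set of claimants.
We write $\sum v$ for the sum of the components of a vector $v$, $\wedge$ and $\vee$ for componentwise minimum and maximum, $t^+$ for $t\vee0$, and $\one$ for a vector of ones.
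We write $\Ex[Y;A]$ for $\Ex[Y1_A]$.
The \emph{capacity} $E>0$ is fixed unless we say otherwise, and it is dropped from the notation.
A \emph{rule} is a Borel function $z\colon\R_+^N\to\R_+^N$ such that
\begin{equation}\label{eq:rule}
 z(c)\le c\quad\text{and}\quad \sum z(c)=E\wedge\sum c\qquad(c\in\R_+^N).
\end{equation}
A \emph{weight} is a vector $w\in\R_{++}^N$ with $\sum w=1$.

The following class is that of \citet{Moulin1999}.
\begin{defi}
A \emph{path} $\Gamma$ is the image of a continuous nondecreasing curve in $[0,\infty]^N$ from $0$ to $(\infty,\dots,\infty)$.
Its \emph{fixed-path rule} is $z^\Gamma(c)=c\wedge\gamma$, where $\gamma\in\Gamma$ is chosen so that (\ref{eq:rule}) holds.
\end{defi}
Such a $\gamma$ exists by the intermediate value theorem.
The vector $c\wedge\gamma$ is unique because $\Gamma$ is totally ordered, and it is continuous in $c$ because $\Gamma$ is compact.
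We shall meet the \emph{weighted constrained equal awards rule} and, for $a\in\R_+^N$, the rule of \emph{constrained equal increments} over $a$:
\[
 \CEA^w_i(c)=c_i\wedge\lambda w_i,\qquad \CEI^a_i(c)=c_i\wedge(a_i+\lambda)^+ .
\]
In each case $\lambda$ is determined by (\ref{eq:rule}).
\emph{Uniform allocation}, written $\CEA$, is the case of equal weights, or of $a=0$.

\begin{fact}[folklore]\label{fact:cap}
Given $i$ and $c_{-i}$, choose $\gamma\in\Gamma$ with $\gamma_i+\sum_{j\ne i}(c_j\wedge\gamma_j)=E$.
Then $z_i^\Gamma(c)=c_i\wedge\gamma_i$ for every $c_i$, and $z^\Gamma(c)=c\wedge\gamma$ if $c_i\ge\gamma_i$.
\end{fact}
\begin{proof}
If $c_i\ge\gamma_i$, then $c\wedge\gamma$ satisfies (\ref{eq:rule}).
Otherwise $\sum(c\wedge\gamma)\le E\wedge\sum c$, so $z^\Gamma(c)=c\wedge\gamma'$ for some $\gamma'\ge\gamma$.
\end{proof}

\begin{defi}[\citealp{Yamamoto2024}]
A rule $z$ is \emph{strategy-free}$^w$ (at capacity $E$) if $z_{-i}(t,\lambda w_{-i})=\lambda w_{-i}$ for all $i\in N$, $t\ge0$ and $\lambda\in[0,E]$.
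\end{defi}

Finally, we call a real random variable \emph{regular} if it has no atoms and its support is an interval.
A function $f\ge0$ is \emph{(strictly) log-concave} if $\{f>0\}$ is an interval on which $\log f$ is (strictly) concave.

\section{A measure of manipulability}\label{sec:measure}
\subsection{Motivating model}
We use the model of \citet{Liu2012} and \citet{ChoTang2014} in the abstract form given to it by \citet{Yamamoto2024}.
Retailer $i$ earns $\pi_i(q)$ when the retailers hold the quantities $q\in\R_+^N$.
With unlimited supply, this game has a unique Nash equilibrium $x$.
The supplier, however, applies a rule $z$ to the orders.
If everybody else orders according to $x$, the most that $i$ can gain by not doing so is
\[
 \gain_i^z=\sup_{t\ge0}\pi_i(z(t,x_{-i}))-\pi_i(z(x)).
\]
We write
\[
 Q=\sum x,\qquad s=E-Q,\qquad r_i=E-\sum x_{-i}=x_i+s
\]
for the total order, the slack, and what the rivals of $i$ leave to her.

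By a \emph{Cournot market} we mean payoffs $\pi_i(q)=q_i(P(\sum q)-k_i)$, where $k_i\in\R$ and $P$ is twice continuously differentiable on $\R_+$, with $P'<0$ and $P''\le0$.
Each $\pi_i$ is strictly concave in $q_i$, so the equilibria are the solutions of
\begin{equation}\label{eq:foc}
 x_i=(P(Q)-k_i)^+/|P'(Q)|\qquad(i\in N).
\end{equation}
There is exactly one, since the right-hand side is continuous and nonincreasing in $Q$.
We call $b_i=(P(E)-k_i)^+$ the \emph{margin} of $i$, and we put $K=\max_{[0,E]}(|P'|+E|P''|/2)$.

\subsection{Displacement}
\begin{defi}
The \emph{displacement} and the \emph{reach} of $i$ under $z$ are
\[
 D_i^z(x)=\sup_{t\ge0}\Bigl(\sum z_{-i}(x)-\sum z_{-i}(t,x_{-i})\Bigr),\qquad
 m_i^z(x_{-i})=\sup_{t\ge0}z_i(t,x_{-i}).
\]
\end{defi}
Both lie in $[0,E]$.\footnote{As suprema of Borel functions over one variable, they are universally measurable, which suffices for all the integrals below.}
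A rule is strategy-free$^w$ if and only if all displacements vanish at $\lambda w$ for every $\lambda\le E$.

\begin{lem}\label{lem:D}
We have $m_i^z(x_{-i})\ge r_i$ and
\[
 D_i^z(x)=m_i^z(x_{-i})-(z_i(x)\vee r_i)=m_i^z(x_{-i})-z_i(x)-s^+ .
\]
In particular, $D_i^z(x)=m_i^z(x_{-i})-r_i$ if $s\ge0$.
\end{lem}
\begin{proof}
Let $c=(t,x_{-i})$.
If $t\le r_i$, then $z(c)=c$.
If $t\ge r_i$, then $\sum z(c)=E$ and $z_{-i}(c)\le x_{-i}$, so $z_i(c)\ge r_i$.
In both cases $\sum z_{-i}(c)=E-(z_i(c)\vee r_i)$.
The assertions follow.
\end{proof}

The next proposition is our reason for studying displacement.
\begin{prop}\label{prop:gain}
Let $z$ be any rule.
\begin{enumerate}
\item Let $s\ge0$ and $\beta_i>0$.
Consider all payoffs with the unique equilibrium $x$ for which $\pi_i$ is $\beta_i$-Lipschitz in $q_{-i}$ in the $\ell^1$ norm.
The supremum of $\gain_i^z$ over them is $\beta_iD_i^z(x)$.
\item In a Cournot market, whatever the sign of $s$,
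\[
 b_iD_i^z(x)-K(s^+)^2\le\gain_i^z\le b_iD_i^z(x).
\]
\end{enumerate}
\end{prop}
\begin{proof}
For the first part, let $q=z(t,x_{-i})$.
As $q_{-i}\le x_{-i}$ and $x$ is an equilibrium,
\[
 \pi_i(q)\le\pi_i(q_i,x_{-i})+\beta_i\sum(x_{-i}-q_{-i})\le\pi_i(x)+\beta_iD_i^z(x).
\]
The payoffs $\pi_j(q)=-\epsilon|q_j-x_j|-\beta_i\sum q_{-j}$ $(j\in N)$ come within $\epsilon E$ of this bound.

For the second part, an order $t\le r_i$ earns $\pi_i(t,x_{-i})$, and an order $t\ge r_i$ earns $(P(E)-k_i)z_i(t,x_{-i})$.
Suppose that $b_i=0$.
Orders of the second kind then earn at most $0$.
If $s\ge0$, no order improves on $\pi_i(x)\ge0$.
If $s<0$, then $x_i=0$ by (\ref{eq:foc}), and all orders are of the second kind.
Either way $\gain_i^z=0$.

Suppose that $b_i>0$, so that the supremum over orders of the second kind is $b_im_i^z$.
If $s<0$, then $r_i<x_i$, and by concavity any order of the first kind earns at most $b_ir_i\le b_im_i^z$.
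Hence $\gain_i^z=b_i(m_i^z-z_i(x))=b_iD_i^z$.
If $s\ge0$, then
\[
 \gain_i^z=(b_im_i^z-\pi_i(x))^+=(b_iD_i^z-\ell)^+,\qquad \ell=\pi_i(x)-\pi_i(x_i+s,x_{-i}).
\]
Here $x_i>0$ is an interior maximizer, so Taylor's theorem gives $0\le\ell\le Ks^2$.
\end{proof}

From now on the supplier regards the equilibrium as a random vector $X$ in $\R_+^N$.
\begin{defi}
For $\beta\in\R_{++}^N$, the \emph{manipulability} of $z$ is
\[
 M_\beta(z)=\sum_{i\in N}\beta_i\,\Ex[D_i^z(X)].
\]
We write $M$ for $M_\one$.
\end{defi}

\section{Main results}\label{sec:main}
We begin with independent orders.
Let $X_i$ be regular, with distribution function $F_i$, and let $\underline x_i<\overline x_i\le\infty$ be the endpoints of its support.
For $\mu\ge0$, define $g_i(\mu)\in[\underline x_i,\overline x_i)$ by
\begin{equation}\label{eq:odds}
 \beta_i\,\frac{F_i(g_i(\mu))}{1-F_i(g_i(\mu))}=\mu .
\end{equation}
Each $g_i$ is continuous and strictly increasing.
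The curve $g$ runs from $\underline x$ towards $\overline x$, and it can be prolonged at both ends to a path.

\begin{thm}\label{thm:indep}
Let $X_1,\dots,X_n$ be independent and regular, and let $z^*$ be the fixed-path rule of any path containing the curve $g$.
Then $M_\beta(z)\ge M_\beta(z^*)$ for every rule $z$.
If $E>\sum\underline x$, equality holds if and only if, almost surely, $z(X)=z^*(X)$ and $m_i^z(X_{-i})=m_i^{z^*}(X_{-i})$ for all $i$.
\end{thm}
\begin{proof}
If $E\le\sum\underline x$, the path contains some $\gamma\le\underline x$ with $\sum\gamma=E$.
By Fact~\ref{fact:cap}, the award and the reach of $i$ under $z^*$ both equal $\gamma_i$, so $M_\beta(z^*)=0$.
Assume henceforth that $E>\sum\underline x$.
Write $z_i,m_i,z_i^*,m_i^*$ for the awards and reaches at $X$.
We may assume that $\underline x_i\le X_i<\overline x_i$ for all $i$.

We first describe $z^*$.
Let $A_i$ be the event $r_i<\overline x_i$, which depends only on $X_{-i}$.
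The function
\[
 \mu\mapsto g_i(\mu)+\sum_{j\ne i}(X_j\wedge g_j(\mu))
\]
increases continuously and strictly from $\sum\underline x$ towards $\overline x_i+\sum X_{-i}$.
On $A_i$ it therefore equals $E$ at a unique $\mu_i=\mu_i(X_{-i})$, and $m_i^*=g_i(\mu_i)$ by Fact~\ref{fact:cap}.
Off $A_i$, the path contains some $\gamma\ge\overline x$ with $\gamma_i=r_i$, so $m_i^*=r_i>X_i$.
In both cases $z_i^*=X_i\wedge m_i^*$.

Let $R=\{i\mid X_i>m_i^*\}$ be the set of rationed retailers.
If $i\in R$, then $A_i$ occurs and $z^*(X)=X\wedge g(\mu_i)$.
For $i,j\in R$ this gives $g_j(\mu_i)=z_j^*=g_j(\mu_j)$, so $\mu_i=\mu_j$.
Call this common value $\mu$, and let $\mu=0$ if $R$ is empty.
Define
\[
 \omega_i=(\beta_i+\mu)1_{\{i\in R\}} .
\]
By (\ref{eq:odds}), $1-F_i(g_i(\mu_i))=\beta_i/(\beta_i+\mu_i)$.
Independence therefore yields
\begin{equation}\label{eq:omega}
 \Ex[\omega_i\mid X_{-i}]=\beta_i1_{A_i}.
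\end{equation}
In particular, the $\omega_i$ and $\mu$ are integrable.

We now compare $z$ with $z^*$.
By Lemma~\ref{lem:D},
\begin{equation}\label{eq:diff}
 M_\beta(z)-M_\beta(z^*)=\sum_i\beta_i\Ex[m_i-m_i^*]-\sum_i\beta_i\Ex[z_i-z_i^*].
\end{equation}
The reaches of $i$ depend only on $X_{-i}$, and $m_i^*=z_i^*$ wherever $\omega_i>0$.
So (\ref{eq:omega}) gives
\[
 \beta_i\Ex[m_i-m_i^*]=\beta_i\Ex[m_i-r_i;A_i^c]+\Ex[\omega_i(m_i-z_i)]+\Ex[\omega_i(z_i-z_i^*)].
\]
Both rules distribute the same total, so
\[
 \sum_i(\omega_i-\beta_i)(z_i-z_i^*)=\sum_i(\omega_i-\beta_i-\mu)(z_i-z_i^*)
 =\sum_{i\notin R}(\beta_i+\mu)(X_i-z_i).
\]
Substituting these into (\ref{eq:diff}), we obtain
\begin{multline}\label{eq:identity}
 M_\beta(z)-M_\beta(z^*)=\sum_i\beta_i\Ex[m_i-r_i;A_i^c]\\
 +\Ex\sum_{i\in R}(\beta_i+\mu)(m_i-z_i)+\Ex\sum_{i\notin R}(\beta_i+\mu)(X_i-z_i).
\end{multline}
Every term is nonnegative, which proves the inequality.

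Suppose that equality holds.
By (\ref{eq:identity}), almost surely $m_i=r_i=m_i^*$ off $A_i$, and $m_i=z_i\le X_i$ whenever $i\in R$.
Hence, for almost every $X_{-i}$ in $A_i$, we have $m_i\le t$ for $F_i$-almost every $t>m_i^*$.
Since $\underline x_i\le m_i^*<\overline x_i$, regularity gives $m_i\le m_i^*$.
Thus $z_i\le X_i\wedge m_i\le z_i^*$ for all $i$, almost surely.
The totals agree, so $z(X)=z^*(X)$, and then (\ref{eq:diff}) forces $m_i=m_i^*$.
The converse is immediate from (\ref{eq:diff}).
\end{proof}

\begin{rem*}
The optimal path does not depend on $E$.
For $\beta=\one$, it caps all retailers at the same quantile of their distributions.
Lotteries over rules do no better: the mean of such a lottery is a rule, and displacement is convex in the rule.
\end{rem*}

The Theorem singles out $\CEA^w$ from among all rules, and it identifies the beliefs that justify its use.
\begin{cor}\label{cor:char}
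Let $w$ be a weight.
\begin{enumerate}
\item Let $X_i=\Lambda w_i\xi_i$, where the $\xi_i\ge0$ are i.i.d.\ and regular, and $\Lambda>0$ is any random variable independent of them.
Then $\CEA^w$ minimizes $M$.
If the support of $\xi_i$ is $\R_+$, it is the only continuous rule that does so.
\item Let the $X_i$ be independent and regular.
If $\CEA^w$ minimizes $M$ at every capacity, then the $X_i/w_i$ are identically distributed.
\end{enumerate}
\end{cor}
\begin{proof}
For $\beta=\one$, $g_i(\mu)$ is the quantile of $X_i$ of order $\mu/(1+\mu)$.
In the first part, conditionally on $\Lambda$, the curve $g$ lies on the ray through $w$, and the Theorem applies.
Any other minimizer must attain equality for some value of $\Lambda$.
If the support is $\R_+$, it then agrees with $\CEA^w$ on a dense subset of $\R_+^N$.

For the second part, fix $\mu>0$ and let $E=\sum g(\mu)$.
By the Theorem and continuity, $\CEA^w$ and $z^*$ agree on the support of $X$.
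At $c=g(\mu+1)$ the rule $z^*$ awards $g(\mu)$ and rations everybody.
So $g(\mu)$ is a multiple of $w$, and the $X_i/w_i$ have the same quantiles.
\end{proof}

We can now compute how much incentive to inflate is unavoidable when the supplier's estimate of the equilibrium is slightly wrong.
\begin{cor}\label{cor:degree}
Let $X_i=Ew_i(1+\epsilon\xi_i)$, where $0<\epsilon<1$ and the $\xi_i$ are i.i.d.\ and regular with support $[-1,1]$.
Let $\tau_i$ solve $w_i\tau_i+\sum_{j\ne i}w_j(\xi_j\wedge\tau_i)=0$.
Then $\min_zM(z)=M(\CEA^w)=\kappa E\epsilon$, where
\[
 \kappa=\sum_i\Ex\Bigl(w_i\tau_i-\max\Bigl\{w_i\xi_i,\,-\sum_{j\ne i}w_j\xi_j\Bigr\}\Bigr)^+>0 .
\]
\end{cor}
\begin{proof}
Optimality follows from Corollary~\ref{cor:char}.
Under $\CEA^w$, Fact~\ref{fact:cap} gives $m_i=Ew_i(1+\epsilon\tau_i)$, and Lemma~\ref{lem:D} gives $D_i=(m_i-(X_i\vee r_i))^+$.
This yields the formula.
If $\xi_i<0<\xi_j$ for all $j\ne i$, then $\tau_i=0$ and the $i$th integrand is positive.
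\end{proof}

\begin{rem*}
Suppose that this $X$ is the equilibrium of a Cournot market with a fixed $P$.
Then $s=O(\epsilon)$ and $b_i=|P'(E)|Ew_i+O(\epsilon)$.
By Proposition~\ref{prop:gain}, $\gain_i^z/b_i=D_i^z+O(\epsilon^2)$ uniformly in $z$.
Measured in units of goods, the least expected total of the actual gains is therefore $\kappa E\epsilon+O(\epsilon^2)$.
The rule $\CEA^w$, which is strategy-free$^w$ and continuous, attains it to that accuracy.
\end{rem*}

We move on to dependent orders.
In a Cournot market with independent costs, a retailer who sells more makes her rivals sell less, so (\ref{eq:omega}) is no longer available.
Restricting attention to $\sum X\le E$ destroys independence as well.

The weights $\omega_i$ in the proof above spread mass over profiles at which any one of the rationed retailers might be the one who inflated.
To imitate this, we shall need a measure on the excess orders of a group $S$ that has prescribed marginals after any one member is deleted.
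In general, an exchangeable law cannot be extended by even one coordinate \citep{Diaconis1977}.
The following lemma shows that the laws we need can be.
It uses the classical renewal identity (\ref{eq:renewal}); see \citet[Ch.~XI]{Feller1971}.

\begin{lem}\label{lem:ext}
Let $S$ be a finite set with $|S|\ge2$.
Let $\phi,\psi\colon\R_{++}\to\R_+$ be bounded and nonincreasing, with $\phi\not\equiv0$ and $\psi(t)=0$ for large $t$.
There is a finite measure $\nu$ on $\R_{++}^S$ with the following properties for every $i\in S$.
\begin{enumerate}
\item The image of $\nu$ under $u\mapsto u_{-i}$ has the Lebesgue density
\[
 \psi\Bigl(\sum u_{-i}\Bigr)\prod_{j\in S\setminus\{i\}}\phi(u_j).
\]
\item Suppose that $\psi$ is strictly decreasing on $\{\psi>0\}$.
If a measurable function $v$ satisfies $v(u_{-i})\le u_i$ for $\nu$-almost every $u$, then $v(u_{-i})\le0$ for $\nu$-almost every $u$.
\end{enumerate}
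\end{lem}
\begin{proof}
Changing countably many values and rescaling, we may assume that $\phi$ and $\psi$ are right-continuous and that $\phi(0+)=1$.
Let $W_1,W_2,\dots$ be i.i.d.\ in $(0,\infty]$ with $\Pr(W_1>t)=\phi(t)$.
Put $T_0=0$ and $T_l=W_1+\dots+W_l$.
The renewal measure $U=\sum_{l\ge0}\Pr(T_l\in\cdot\,)$ on $\R_+$ is locally finite and has a unit atom at $0$.
If $t>0$ is not an atom of $U$, then
\begin{equation}\label{eq:renewal}
 \int_{[0,t)}\phi(t-\alpha)\,U(d\alpha)=\sum_{l\ge0}\Pr(T_l<t<T_{l+1})=1 .
\end{equation}

Let $\rho$ be the finite measure on $\R_{++}$ with $\rho((t,\infty))=\psi(t)$.
It has bounded support.
Restrict $\rho\otimes U$ to the pairs $(y,\alpha)$ with $\alpha<y$, and let $H$ be its image under $(y,\alpha)\mapsto y-\alpha$.
Then $H$ is finite and $H\ge\rho$.
If $t>0$ is not an atom of $H$, then $y-t$ is not an atom of $U$ for $\rho$-almost every $y$.
For such $t$, (\ref{eq:renewal}) gives
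\begin{equation}\label{eq:H}
 \int_{(t,\infty)}\phi(\tau-t)\,H(d\tau)
 =\int_{(t,\infty)}\int_{[0,y-t)}\phi(y-t-\alpha)\,U(d\alpha)\,\rho(dy)=\psi(t).
\end{equation}

Let $\mathcal L_\tau$ be Lebesgue measure on the simplex $\{u\in\R_{++}^S\mid\sum u=\tau\}$ in the coordinates $u_{-i}$.
It does not depend on $i$, because the changes of coordinates have determinant $\pm1$.
Define
\[
 \nu(du)=\prod_{j\in S}\phi(u_j)\int\mathcal L_\tau(du)\,H(d\tau).
\]
The first property follows from Tonelli's theorem and (\ref{eq:H}) with $t=\sum u_{-i}$.

Given $u_{-i}$, we have $u_i=\tau-t$, where the law of $\tau$ is proportional to $\phi(\tau-t)1_{\{\tau>t\}}H(d\tau)$.
Moreover, $\psi(t)>0$ for $\nu$-almost every $u$.
Under the hypothesis of the second property, $H((t,t+\delta])\ge\psi(t)-\psi(t+\delta)>0$ for all $\delta>0$.
As $\phi$ is positive near $0$, the conditional law of $u_i$ charges every interval $(0,\delta]$.
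This proves the second property.
\end{proof}

In the next theorem the orders are a forecast $a$ plus log-concave errors, conditioned on their total.
\begin{thm}\label{thm:dep}
Let $a\in\R_+^N$ and $Q\le E$.
Let $f\colon\R\to\R_+$ be log-concave and vanish below $-\min_ja_j$.
Suppose that $X$ lies on the hyperplane $\sum x=Q$, with density proportional to $\prod_jf(x_j-a_j)$.
Let $b\colon\R\to\R_+$ be nondecreasing, and put $B_i=b(X_i-a_i)$ and $D_i^*=D_i^{\CEI^a}(X)$.
Then every rule $z$ satisfies
\begin{equation}\label{eq:dep}
 \sum_i\Ex[B_iD_i^z(X);\,D_i^*>0]\ \ge\ \sum_i\Ex[B_iD_i^*].
\end{equation}
In particular, $\CEI^a$ minimizes $\sum_i\Ex[B_iD_i^z(X)]$.
If $f$ is strictly log-concave, $z$ is also a minimizer if and only if $B_iD_i^z(X)=B_iD_i^*$ almost surely for all $i$.
\end{thm}
\begin{proof}
Put $\xi=X-a$ and $e=E-\sum a$, so that $\sum\xi=e-s$ with $s\ge0$.
The density of $\xi_{-i}$ is
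\[
 C\,f\Bigl(e-s-\sum\xi_{-i}\Bigr)\prod_{j\ne i}f(\xi_j),
\]
where $C$ does not depend on $i$.
Given $\xi_{-i}$, let $\lambda$ be the unique solution of
\begin{equation}\label{eq:lambda}
 \lambda+\sum_{j\ne i}(\xi_j\wedge\lambda)=e .
\end{equation}
Then $\lambda\ge\xi_i+s\ge-\min_ja_j$, so $a+\lambda\one$ lies on the path of $\CEI^a$.
By Fact~\ref{fact:cap}, the reach of $i$ under $\CEI^a$ is $a_i+\lambda$.
Lemma~\ref{lem:D} now gives
\begin{equation}\label{eq:Dstar}
 D_i^*=\sum_{j\ne i}(\xi_j-\lambda)^+,\qquad D_i^z(X)-D_i^*=m_i^z(X_{-i})-a_i-\lambda .
\end{equation}

We partition the event $D_i^*>0$ according to the set $S=\{i\}\cup\{j\ne i\mid\xi_j>\lambda\}$, which has at least two members.
For such an $S$ and $y\in\R^{N\setminus S}$, put $\lambda(y)=(e-\sum y)/|S|$, and let
\[
 Y_S=\{y\mid y_j\le\lambda(y)\text{ for all }j\notin S\}.
\]
For $S=N$, read $Y_S$ as a single point of unit mass.
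By (\ref{eq:lambda}), the vectors $\xi_{-i}$ that give rise to $S$ are exactly
\[
 (y,\ \lambda(y)\one+u_{-i}),\qquad y\in Y_S,\quad u_{-i}\in\R_{++}^{S\setminus\{i\}}.
\]
For them $\lambda=\lambda(y)$ and $\xi_i=\lambda-s-\sum u_{-i}$.
This parametrization has Jacobian $1$.
Note that neither $Y_S$ nor $\lambda(y)$ depends on which member of $S$ is $i$.

Fix $S$ and $y$.
For $u\in\R_{++}^S$, define
\[
 c=a+(y,\lambda\one+u),\qquad v_i(u_{-i})=m_i^z(c_{-i})-a_i-\lambda\quad(i\in S).
\]
The left-hand side of (\ref{eq:dep}) minus the right-hand side equals
\begin{equation}\label{eq:cells}
 C\sum_{|S|\ge2}\int_{Y_S}J(S,y)\prod_{j\notin S}f(y_j)\,dy,
\end{equation}
where, with $bf$ denoting the pointwise product,
\[
 J(S,y)=\sum_{i\in S}\int v_i(u_{-i})\,(bf)\Bigl(\lambda-s-\sum u_{-i}\Bigr)\prod_{j\in S\setminus\{i\}}f(\lambda+u_j)\,du_{-i}.
\]
We may assume that all $f(y_j)>0$ and that $\lambda$ is interior to $\{f>0\}$, since otherwise the density factors vanish.
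In particular, $c\in\R_+^N$.
We show that $J(S,y)\ge0$.

Let $\theta$ be a supergradient of $\log f$ at $\lambda$.
The function $t\mapsto f(\lambda+t)\exp(-\theta t)$ is log-concave and maximal at $0$.
Since $s\ge0$ and $b$ is nondecreasing, both
\[
 \phi(t)=f(\lambda+t)\exp(-\theta t)\quad\text{and}\quad\psi(t)=(bf)(\lambda-s-t)\exp(\theta t)
\]
are bounded and nonincreasing on $\R_{++}$.
Also $\phi\not\equiv0$, and $\psi$ vanishes for large $t$.
Let $\nu$ be given by Lemma~\ref{lem:ext}.
The exponential factors cancel in the densities of its marginals, so
\[
 J(S,y)=\int\sum_{i\in S}v_i(u_{-i})\,\nu(du).
\]
For every $u\in\R_{++}^S$ we have $\sum c=E+\sum u>E$.
Hence, by (\ref{eq:rule}),
\begin{equation}\label{eq:count}
 \sum_{i\in S}m_i^z(c_{-i})\ \ge\ \sum_{i\in S}z_i(c)\ \ge\ E-\sum_{j\notin S}c_j\ =\ \sum_{i\in S}(a_i+\lambda).
\end{equation}
This says that $\sum_{i\in S}v_i\ge0$, and (\ref{eq:dep}) follows.

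Finally, let $f$ be strictly log-concave and let $z$ be a minimizer.
By (\ref{eq:dep}), $B_iD_i^z=0$ almost surely on $\{D_i^*=0\}$, and (\ref{eq:cells}) vanishes.
So for almost every relevant $y$, and $\nu$-almost every $u$, equality holds throughout (\ref{eq:count}).
Then $m_i^z(c_{-i})=z_i(c)\le c_i$, that is, $v_i(u_{-i})\le u_i$.
Now $\psi$ is strictly decreasing where it is positive, so Lemma~\ref{lem:ext} gives $v_i\le0$ almost everywhere.
The $v_i$ sum to $0$, so they all vanish $\nu$-almost everywhere.
By the form of the marginals of $\nu$, $B_i(D_i^z-D_i^*)=0$ almost surely.
The converse is clear.
\end{proof}

The optimal rule depends on $a$ but not on $Q$, $f$ or $b$.
It therefore remains optimal when these are random, provided that $Q\le E$.
This is what makes the Theorem applicable to Cournot competition.

\begin{cor}\label{cor:cournot}
Let $X$ be the equilibrium of a Cournot market whose costs $k_i$ are i.i.d., with a log-concave density $p$ and variance $\sigma^2$.
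Let $z$ be any rule.
\begin{enumerate}
\item We have
\[
 \sum_i\Ex[b_iD_i^{\CEA}(X);\,s\ge0]\ \le\ \sum_i\Ex[b_iD_i^z(X);\,s\ge0].
\]
If $p$ is strictly log-concave, equality holds if and only if $b_iD_i^z(X)=b_iD_i^{\CEA}(X)$ for all $i$, almost surely on $\{s\ge0\}$.
\item We have
\[
 \sum_i\Ex[\gain_i^{\CEA};\,s\ge0]\ \le\ \sum_i\Ex[\gain_i^z;\,s\ge0]+\frac{2n^2K}{P'(0)^2}\,\sigma^2 .
\]
\end{enumerate}
\end{cor}
\begin{proof}
We condition on the set $I=\{i\mid X_i>0\}$ and on the total $Q\le E$.
For $j\notin I$ we have $k_j\ge P(Q)\ge P(E)$, so $b_j=0$.
If $|I|\le1$, all the products $b_iD_i^z$ vanish.
So let $|I|\ge2$.

Summing (\ref{eq:foc}) over $I$ gives
\[
 |I|\,P(Q)+QP'(Q)=\sum_{i\in I}k_i .
\]
The left-hand side is strictly decreasing in $Q$, so $Q$ and $\sum_{i\in I}k_i$ determine each other.
Conversely, if $Q$ solves this equation, then $I$ is the set of active retailers if and only if $k_i<P(Q)\le k_j$ for all $i\in I$ and $j\notin I$.
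By independence and (\ref{eq:foc}), the conditional law of $(X_i)_{i\in I}$ thus has a density proportional to $\prod_{i\in I}f(x_i)$ on the hyperplane $\sum x=Q$, and $b_i=b(X_i)$, where
\[
 f(t)=p\bigl(P(Q)-|P'(Q)|t\bigr)1_{\{t>0\}},\qquad b(t)=\bigl(P(E)-P(Q)+|P'(Q)|t\bigr)^+ .
\]
Here $b$ is nondecreasing, and $f$ is log-concave, strictly so if $p$ is.
On profiles that vanish outside $I$, the rule $z$ is a rule for the claimants in $I$, and $\CEA$ is uniform allocation among them.
Theorem~\ref{thm:dep} with $a=0$ now gives the first part after integration.

For the second part, write $D_i^*=D_i^{\CEA}(X)$.
Gains are nonnegative, so on $\{s\ge0\}$ Proposition~\ref{prop:gain} gives
\[
 \gain_i^{\CEA}\le b_iD_i^*,\qquad \gain_i^z\ge(b_iD_i^z-Ks^2)1_{\{D_i^*>0\}} .
\]
By the integrated form of (\ref{eq:dep}), the expected total gain under $\CEA$ exceeds that under $z$ by at most $K\sum_i\Ex[s^2;\,s\ge0,\,D_i^*>0]$.
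If $D_i^*>0$, then (\ref{eq:Dstar}) shows that $X_j>\lambda\ge X_i+s$ for some $j$.
By (\ref{eq:foc}) and concavity, $s<(k_i-k_j)/|P'(0)|$.
Hence $s^2\le2\sum_l(k_l-\Ex k_l)^2/P'(0)^2$ on this event, and the bound follows.
\end{proof}

\begin{rem*}
\begin{enumerate}
\item The supplier need not know $P$ or $p$ in order to use the optimal rule.
\item The error in the second part can be of lower order than the gains.
Let $P(Q)=A-Q$ and $k_i=A-(n+1)E/n+\sigma\eta_i$, where the $\eta_i$ have a fixed log-concave density with mean $0$ and variance $1$.
When all retailers are active, $s=\sigma\sum\eta/(n+1)$ and $X_i=E/n-\sigma\eta_i+s$.
The density of $\eta$ is positive near $0$.
So there are $\delta>0$ and a bounded set of $\eta$, of positive probability, on which $s\ge0$ and $X_2-X_1-s\ge\delta\sigma$ for all small $\sigma$.
There $D_1^*\ge\delta\sigma/2$ by (\ref{eq:DCEA}) below, while $b_1\to E/n$.
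As $\sigma\to0$, the expected total gain under $\CEA$ on $\{s\ge0\}$ is thus at least a constant times $\sigma$, and it is within a factor $1+O(\sigma)$ of the least possible.
\end{enumerate}
\end{rem*}

\section{Concluding remarks}\label{sec:concl}
Strategy-freedom is an all-or-nothing requirement, and a rule can meet it only for a null set of market shares.
Displacement turns it into a quantity that can be minimized.
For independent regular orders, the rule that equalizes weighted odds is a minimizer (Theorem~\ref{thm:indep}), and $\CEA^w$ is the special case of equal $\beta_i$ and i.i.d.\ proportional errors.
For Cournot markets with i.i.d.\ log-concave costs and sufficient capacity, uniform allocation minimizes margin-weighted displacement (Corollary~\ref{cor:cournot}).
In neither setting does the supplier gain by trying to detect and punish inflated orders.

Three questions are left open.
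The proof of Theorem~\ref{thm:dep} uses $s\ge0$ to make $\psi$ monotone, and we have not determined the optimal rule for Cournot markets in shortage.
We have minimized actual Cournot gains only up to a second-order error.
Finally, our results concern unilateral deviations from the orders $x$.
They do not describe the equilibria that the ordering game has when $x$ is not one of them.

\appendix
\renewcommand{\thethm}{\Alph{section}.\arabic{thm}}

\section{Uniform allocation under other criteria}
Throughout the Appendix, $s\ge0$.
By Fact~\ref{fact:cap} and Lemma~\ref{lem:D}, the reach $m_i$ and the displacement $D_i$ under $\CEA$ satisfy
\begin{equation}\label{eq:DCEA}
 m_i+\sum_{j\ne i}(x_j\wedge m_i)=E,\qquad D_i=m_i-r_i=\sum_{j\ne i}(x_j-r_i-D_i)^+ .
\end{equation}

For $n\ge3$, symmetry of the supplier's belief is not enough to make uniform allocation optimal.
It does limit the loss.
\begin{prop}
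If $X$ is exchangeable and $\sum X\le E$ almost surely, then $M(\CEA)\le(2-2/n)M(z)$ for every rule $z$.
The constant is best possible.
\end{prop}
\begin{proof}
Let $L_i(x)=(\max_jx_j-r_i)^+$.
By (\ref{eq:DCEA}), $D_i\le(n-1)(L_i-D_i)^+$, so $D_i\le(1-1/n)L_i$.

Suppose that $L_i(x)>0$.
Let $x_j$ be a largest coordinate, and let $x'$ be $x$ with the coordinates $i$ and $j$ exchanged.
The profile $c$ with $c_i=x_j$ and $c_{-i}=x_{-i}$ also has $c_{-j}=x'_{-j}$.
The losses $c-z(c)$ sum to $L_i(x)$.
Those outside $i$ sum to at most $D_i^z(x)$, and those outside $j$ to at most $D_j^z(x')$.
Hence $D_i^z(x)+D_j^z(x')\ge L_i(x)$.
Average this over all relabelings of the retailers.
The two terms on the left have the same average, so exchangeability gives $M(z)\ge\frac12\sum_i\Ex L_i(X)$.
This proves the inequality.

For sharpness, let $X$ be a uniformly random permutation of a vector $x^0$ with distinct coordinates and $\sum x^0=E$.
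At a profile $c$ with $\sum c>E$, call $i$ a suspect if $c_{-i}=x_{-i}$ for some permutation $x$ of $x^0$.
Two suspects must have equal claims, since otherwise $c$ would be a permutation of $x^0$.
It follows that there are at most two.
Let $z$ divide the loss $\sum c-E$ equally among the suspects, and let it agree with $\CEA$ if there are none.
This is a rule, because $\sum c-E\le c_i$ for a suspect $i$.
It has $D_i^z(X)\le L_i(X)/2$.
Now let $x^0$ tend to $(0,E/(n-1),\dots,E/(n-1))$.
Then $M(z)\to E/(2n-2)$, while $M(\CEA)\to E/n$.
\end{proof}

One may also count the equilibria that a rule protects completely.
The following is a sharp counterpart, at a fixed capacity, of the null-set result of \citet{Yamamoto2024}.
\begin{prop}
For any rule, the set $Z$ of points of $\{x\in\R_+^N\mid\sum x\le E\}$ at which all displacements vanish has at most $1/n$ of the volume of that simplex.
Uniform allocation attains the bound.
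\end{prop}
\begin{proof}
For $\delta\ge0$, let $\Omega_\delta=\{(t,c)\mid\sum c=E+\delta,\ 0<t<\min_jc_j\}$.
Give it Lebesgue measure in the coordinates $(t,c_{-i})$, which is the same for every $i$.
The map $(t,c)\mapsto(t,c_{-i})$ is a bijection onto the positive vectors with sum less than $E+\delta$ whose $i$th coordinate is strictly the smallest.
These $n$ sets partition the simplex $\sum x\le E+\delta$ up to a null set.
So $\Omega_\delta$ has $1/n$ of its volume.

If $(t,c_{-i})\in Z$, then $z_{-i}(c)=c_{-i}$.
For $\delta>0$ this can hold for at most one $i$.
Hence the volume of $Z$ is at most that of $\Omega_\delta$, and we let $\delta\to0$.
For $\CEA$, take $\delta=0$ and let $c_i$ be a largest coordinate of $c$.
At $x=(t,c_{-i})$, every $r_j$ is at least $c_i\ge\max_lx_l$, so $x\in Z$ by (\ref{eq:DCEA}).
Thus the volume of $Z$ is at least that of $\Omega_0$.
\end{proof}

Lastly, \citet{ChoTang2014} give the conditions under which uniform allocation fails in a given market with linear demand.
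If nothing is known about the Cournot market except its total order, no rule tolerates a higher utilization of capacity.
\begin{prop}
In every Cournot market with $Q\le7E/8$, all gains under $\CEA$ are zero.
For every rule and every $Q\in(7E/8,E]$, there is a Cournot market with linear demand and total order $Q$ in which some gain is positive.
\end{prop}
\begin{proof}
Suppose that $\gain_i^{\CEA}>0$.
Then $b_i>0$ and $D_i>0$ by Proposition~\ref{prop:gain}.
By (\ref{eq:DCEA}), some rival orders more than $m_i$, and so $m_i\le E/2$.
By (\ref{eq:foc}) and concavity, $\pi_i(x)=|P'(Q)|x_i^2$ and $b_i\le|P'(Q)|(x_i-s)$.
Hence
\[
 0<b_im_i-\pi_i(x)\le|P'(Q)|\,(x_im_i-x_i^2-sm_i)\le|P'(Q)|\,m_i(m_i/4-s).
\]
This forces $s<E/8$.

Conversely, let $0\le s<E/8$ and $t=3E/4-s$.
At the profile $(t,t,0,\dots,0)$, any rule gives at least $E/2$ to one of the first two retailers, say the first.
Put $x=(E/4,t,0,\dots,0)$.
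This is the equilibrium for the inverse demand $q\mapsto2E-q$ and the costs $k_j=2E-Q-x_j$.
By ordering $t$, the first retailer gains at least $(E/4-s)E/2-E^2/16=(E/8-s)E/2>0$.
\end{proof}

\end{document}
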